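\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{procedure}{Procedure}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Anarchy of Polynomial Bottleneck Games on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{polynomial bottleneck games}, in which a player pays the sum of the $M$th powers of the congestions on its path, and the social cost is the largest congestion. Kannan, Busch and Vasilakos showed that for constant $M$ their worst price of anarchy is $\Theta(|R|^{1/(M+1)})$, where $R$ is the set of resources. The network in their lower bound is built for the purpose. We determine how far the bound improves on the undirected $d$-dimensional hypercube, with all paths allowed. For $1\le M\le d$, the worst price of anarchy of pure equilibria is $2^{\Theta(\sqrt{d/M}+\log d)}$. For constant degree this is $2^{\Theta(\sqrt{\log |R|})}$, which exceeds every power of $\log|R|$. The lower bound holds for partial permutations, whose optimal congestion is at most~$4$. If $M\le d/\log^2 d$ and many players may share a node, it holds even for the best pure equilibrium. We also show that every non-decreasing delay function, common to all edges, has worst price of anarchy $\Omega(d/\log d)$ on the hypercube, and that degree $M=d$ attains this order.
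\end{abstract}

\section{Introduction}

We consider atomic routing games, where every player selfishly picks one path between its source and its destination. The congestion $C_e$ of an edge $e$ is the number of paths through it, and the social cost is the bottleneck $C=\max_e C_e$. The \emph{price of anarchy} ($PoA$) \cite{KP99} compares the bottleneck of the worst Nash equilibrium with the optimal bottleneck $C^*$.

Kannan, Busch and Vasilakos \cite{KBV10} proposed to charge a player $\sum_e C_e^M$, summed over the resources that it uses. For constant $M$ they proved that $PoA=O(|R|^{1/(M+1)})$, where $R$ is the set of resources. Their matching example joins two nodes by one edge and by many long disjoint paths. Players crowd onto the edge because every way around it has polynomial length.

Networks designed for routing look nothing like this example. The standard one is the hypercube. It has logarithmic diameter, all its edges are alike, each edge has $d-1$ disjoint detours of length three, and every permutation can be routed with constant congestion. One could hope that selfish players on such a network come within a poly-logarithmic factor of the optimum. We show that for constant degree they need not, and we find the correct order of the loss.

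\subsection{Contributions}

Let $Q_d$ be the undirected hypercube of dimension $d$, so that $|R|=d2^{d-1}$. Players may use any simple path, and equilibria are pure. For integers $1\le M\le d$, we prove that the worst price of anarchy of a polynomial game on $Q_d$ is
\[
PoA = 2^{\Theta\left(\sqrt{d/M}\,+\,\log d\right)},
\]
with absolute constants (Corollary~\ref{cor:main}). Thus for constant $M$ the bound of \cite{KBV10} improves to $2^{\Theta(\sqrt{\log|R|})}$ and no further. In this range of degrees, the price of anarchy is poly-logarithmic in $|R|$ exactly when $M=\Omega(d/\log^2 d)$.

The main contribution is the lower bound, which withstands three natural remedies.
\begin{itemize}
\item \emph{Light traffic.} It holds when every node sends at most one packet and receives at most one, so that $C^*\le4$ (Theorems~\ref{thm:lower} and~\ref{thm:any}).
\item \emph{A better equilibrium.} For $M\le d/\log^2d$ there are games, with many players per node, in which every equilibrium has congestion $2^{\Omega(\sqrt{d/M})}C^*$ (Theorem~\ref{thm:pos}).
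\item \emph{Another delay function.} A steeper delay can reduce the loss, but only to $\Theta(d/\log d)$. One routing of a partial permutation has congestion of this order and is an equilibrium for all non-decreasing delay functions at once (Theorem~\ref{thm:any}).
\end{itemize}

The difficulty is that we control only the sources and destinations. Every short detour around a congested edge must be blocked by further traffic, and that traffic must itself be in equilibrium. We use two techniques: \emph{valleys} and \emph{sawtooth weights}.

A valley is a path that descends at most $k$ steps towards the origin and then ascends at most $k$ steps. Near the origin the cube branches quickly. This lets us realize any slowly varying congestion pattern, with values up to about $2^k/d$, by valleys whose endpoints hardly overlap.

The congestion has to decay away from the origin, and so a player would normally prefer to ascend first and descend later. Sawtooth weights decay by a constant factor every $k$ levels, yet they make our valleys shortest paths. Over $\Omega(d)$ levels the delays change by a factor $2^{\Omega(d/k)}$, and the congestions by $2^{\Omega(d/(kM))}$. The two limits meet when $k$ is about $\sqrt{d/M}$.

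\subsection{Related Work}

Rosenthal \cite{Ros73} showed that congestion games have pure equilibria. Routing games in which a player pays its own bottleneck were studied by Banner and Orda \cite{BO07} and by Busch and Magdon-Ismail \cite{BM09}. Kannan and Busch \cite{KB10} obtained a logarithmic price of anarchy with exponential delays. The closest work is \cite{KBV10}, whose upper bound is exponential in $d$ on $Q_d$ for constant $M$, and which names arbitrary cost functions as future work. We know of no better upper bound for constant degree on the hypercube, and of no earlier lower bound for these games on it.

On $m$ parallel links with restricted assignments, the price of anarchy is $\Theta(\log m/\log\log m)$ \cite{AART06,GLMM06}. The examples there let the congestion fall by one from layer to layer, so that no player gains by moving. Theorem~\ref{thm:any} borrows this idea and carries it out in a fixed network with unrestricted strategies. The influence of network structure on the total delay, a different social cost, is studied in \cite{HM24}.

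Permutation routing on the hypercube is a classical subject \cite{Lei92}. Offline routing achieves constant congestion \cite{Ben65}, and randomized oblivious routing achieves $O(d)$ \cite{VB81}. Our lower bound shows that players who see the traffic and respond optimally can do much worse than players who ignore it and randomize.

Our upper bound begins with the usual summed equilibrium inequality \cite{CK05}. It then grows a set of expensive nodes, in the spirit of the expansion argument of \cite{KBV10} and of region growing \cite{LR99}. A recurrence of a similar kind gives the $2^{O(\sqrt{\log n})}$ bound for network creation games \cite{DHMZ12}. The passage from one bad equilibrium to all equilibria uses the classical uniqueness argument for non-atomic traffic \cite{BMW56}.

\subsection*{Outline of Paper}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:build} turns congestion targets into partial permutations. Section~\ref{sec:upper}, which can be read independently, proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds.

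\section{Definitions}\label{sec:def}

The nodes of $Q_d$ are the subsets of $\{1,\dots,d\}$. For $i\notin y$ we write $y+i$ for $y\cup\{i\}$. The edge $\{y,y+i\}$ is an \emph{up-edge} of $y$, and its \emph{direction} is $i$. The \emph{level} of the node $y$, and of each of its up-edges, is $|y|$. Logarithms are to base~$2$. Throughout, $d$ is larger than a suitable absolute constant, and all hidden constants are absolute.

A \emph{routing game} on $Q_d$ consists of the following:
\begin{itemize}
\item A finite non-empty set of players. Player $i$ has a source $u_i$ and a destination $v_i\neq u_i$, and its strategies are all simple paths between them.
\item A non-negative, non-decreasing \emph{delay function} $f$. In a \emph{polynomial game}, $f(x)=x^M$ for an integer $M\ge1$.
\end{itemize}
A \emph{state} assigns a path $\pi_i$ to every player. The congestion $C_e$ counts the paths that use $e$ in either direction, and player $i$ has cost $pc_i=\sum_{e\in\pi_i}f(C_e)$. The state is a \emph{Nash equilibrium} if, for every player $i$ and each of its strategies $\pi'$,
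\begin{equation}\label{eq:nash}
\sum_{e\in\pi_i\setminus\pi'}f(C_e)\le\sum_{e\in\pi'\setminus\pi_i}f(C_e+1).
\end{equation}
The social cost is $C=\max_eC_e$, and $C^*$ is its minimum over all states. The \emph{price of anarchy} is the largest value of $C/C^*$ over equilibria, and the \emph{price of stability} is the smallest.

The players form a \emph{partial permutation} if their sources are distinct and their destinations are distinct. We use three classical facts.

\begin{fact}[\cite{Ben65,Lei92}]\label{fact:benes}
A partial permutation on $Q_d$ has $C^*\le4$.
\end{fact}

Indeed, the Bene\v{s} network routes any permutation in $2d$ stages, with one packet per node at each stage. A stage uses only one direction, and each direction serves in two stages.

\begin{fact}[\cite{Har64}]\label{fact:iso}
If $U$ is a set of at most $2^{d-1}$ nodes, then at least $|U|$ edges leave $U$.
\end{fact}

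\begin{fact}[K\H{o}nig \cite{Kon16}]\label{fact:konig}
A bipartite graph of maximum degree at most $H$ has a proper edge coloring with $H$ colors.
\end{fact}

The remaining definitions serve the lower bounds. Let $H=\lfloor d/600\rfloor$ and $q=\lfloor d/60\rfloor\ge10H$. Fix an integer $1\le k<H$, and let $J=H-k$.

Partition the directions into $60$ \emph{classes} of size $q$ or $q+1$, indexed by $(g,p)$ with $g\in\mathbb Z_5$ and $0\le p<12$. The twelve classes with first index $g$ form \emph{group} $g$. The class of an edge is the class of its direction. Let $\sigma_g(y)$ be the number of elements of $y$ that lie in groups $g-1$ and $g-2$.

Class $(g,p)$ is \emph{bad at} $y$ if $\sigma_g(y)+2kp$ is congruent modulo $24k$ to an integer in $[-k,k)$, and it is \emph{good at} $y$ otherwise. At every node, each group has exactly one bad class.

A \emph{leg} from $y$ is an ascending path that starts at $y$ and has between $1$ and $k$ edges, all of one class. A \emph{valley} with \emph{bottom} $y$ is a path of one of two kinds:
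\begin{itemize}
\item a single leg from $y$; or
\item the union of two legs from $y$, where the class of the first is in some group $g$, and the class of the second is in group $g+1$ or $g+2$ and is good at $y$.
\end{itemize}
A valley repeats no direction, so no path between its endpoints has fewer edges.

\section{From Congestion Targets to Permutations}\label{sec:build}

This section proves the following result, which does not involve the delay function.

\begin{theorem}\label{thm:build}
Let every edge $e$ have a positive integer target $c_e$, such that
\begin{enumerate}
\item[(a)] $c_e\le2c_{e'}$ whenever $e$ and $e'$ share a node, and
\item[(b)] $H\cdot\max_ec_e\le2^{k-1}$.
\end{enumerate}
Then some partial permutation has a state in which every path is a valley, $C_e\le c_e$ for all edges, and $C_e=c_e$ for all edges of level less than $J$.
\end{theorem}

\emph{Preliminaries}: A node $y$ of level less than $H$ has at least $q-H\ge2H$ up-edges in each class. For each class, select two disjoint \emph{bundles} of $H$ of these edges.

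For $j<H$, form a bipartite graph with the bundles of the level-$j$ nodes on one side and the nodes of level $j+1$ on the other. Each selected edge joins its bundle to its upper endpoint. All degrees are at most $H$, so Fact~\ref{fact:konig} colors the selected edges with $0,\dots,H-1$. Every bundle then contains each color exactly once, and the selected edges that enter a node from below have distinct colors.

We grow all legs upward together. The nodes of level less than $H$ are processed in order of increasing level.

\begin{procedure}\label{proc}
At node $y$:
\begin{enumerate}
\item End every arriving leg that has $k$ edges.
\item For each class, list the other arriving legs of that class, longest first. For $\rho=0,1,\dots$, give \emph{rank} $\rho$ to the legs in positions $2\rho+1$ and $2\rho+2$. Extend them along the two edges of color $\rho\bmod H$ in the bundles of that class, one leg per edge.
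\item If $|y|<J$, give each up-edge $e$ as many \emph{slots} as it lacks to reach $c_e$. Start a new leg in each slot, and combine the new legs into valleys with bottom $y$, at most one of which has a single leg.
\end{enumerate}
\end{procedure}

Legs start below level $J$, so they all end below level $H$.

\begin{lemma}\label{lem:feasible}
Step 2 never exceeds a target, and Step 3 can always be carried out.
\end{lemma}
\begin{proof}
Assume that this holds for the nodes processed before $y$. Let $c$ be the smallest target of an edge at $y$. By (a), all targets at $y$ lie in $[c,2c]$, so at most $2cH$ legs arrive. All ranks are therefore less than $cH$, and Step~2 puts at most $c$ legs on any edge.

For Step 3, let $\mu=(q-3H)c$. Each class has at least $(q-H)c-2cH=\mu$ slots. It has at most $2c(q+1)\le3\mu$ slots, because $q\ge10H\ge9H+2$.

First pair the slots of the bad class of each group $g$ with slots of good classes of group $g+1$. This is possible, since there are at most $3\mu$ of the former and at least $11\mu$ of the latter.

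Only slots of good classes remain. Each group has at least $11\mu-3\mu=8\mu$ and at most $33\mu-\mu=32\mu$ of them. As there are five groups, none holds more than half of the $n$ remaining slots. List these slots group by group, and pair position $i$ with position $i+\lceil n/2\rceil$ for $1\le i\le\lfloor n/2\rfloor$. At most one slot is left over, and paired slots belong to different groups.

Any two different elements of $\mathbb Z_5$ can be written as $g$ and $g+1$, or as $g$ and $g+2$. Hence every pair forms a valley.
\end{proof}

\begin{lemma}\label{lem:spread}
For $1\le\ell\le k$, at most $2^{k-\ell}$ legs arrive at any node with $\ell$ or more edges.
\end{lemma}
\begin{proof}
For $\ell=1$ this follows from (b), since a node reached by a leg has fewer than $H$ edges below it.

Suppose that the claim holds for some $\ell<k$. A leg that arrives at $z$ with at least $\ell+1$ edges was extended in Step~2 at the preceding node. There it was among the first $2^{k-\ell}$ legs of its list, so its rank was less than $2^{k-\ell-1}$. Two legs that arrive at $z$ with the same rank use the same color, and hence the same edge. But an edge receives at most one leg of each rank. So the ranks are distinct, and the claim holds for $\ell+1$.
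\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:build}]
By Lemma~\ref{lem:feasible}, Procedure~\ref{proc} produces valleys with the required congestions. By Lemma~\ref{lem:spread} with $\ell=k$, at most one leg ends at any node. A node is also the bottom of at most one single-leg valley. So every node is an endpoint of at most two valleys.

The multigraph that joins the two endpoints of each valley is thus a disjoint union of paths and cycles. Orienting each of them consistently gives distinct sources and distinct destinations.
\end{proof}

\section{Price of Anarchy}\label{sec:upper}

Fix an equilibrium of any polynomial game on $Q_d$. Give edge $e$ the length $\ell_e=(C_e+1)^M$. No player's cost exceeds the length of its path in an optimal state. Summing over the players gives
\begin{equation}\label{eq:sum}
\sum_eC_e^{M+1}\le C^*\sum_e\ell_e .
\end{equation}

\subsection{Price of Anarchy for Arbitrary Degree}

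Let $\dist$ be the distance under the lengths $\ell_e$, and let $K=C^*+M$. Call an edge \emph{light} if $C_e<M$. We record three observations.
\begin{enumerate}
\item[(i)] An edge that is not light has $\ell_e\le(1+1/M)^MC_e^M\le3C_e^M$.
\item[(ii)] A node is an endpoint of at most $dC^*$ players, since each of them uses an edge at that node in an optimal state.
\item[(iii)] Every player has $pc_i\le\dist(u_i,v_i)$, and every edge $e=\{u,v\}$ has $C_e^M\le\dist(u,v)$. If the latter failed, a player on $e$ would gain by replacing $e$ with a shortest path and removing any cycles.
\end{enumerate}

\begin{lemma}\label{lem:center}
Let $T=2d(6K)^M$. There is a node $o$ with $\sum_v\dist(o,v)\le2^{d-1}T$.
\end{lemma}
\begin{proof}
If $C_e\ge6K$, then $C^*\ell_e\le C_e^{M+1}/2$ by (i). Otherwise $\ell_e\le(6K)^M$. Together with \eqref{eq:sum}, this gives
\[
\sum_e\ell_e\le|R|(6K)^M+\frac12\sum_e\ell_e ,
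\]
so $\sum_e\ell_e\le2^{d-1}T$.

Choose two nodes independently and uniformly, and join them by correcting the coordinates in increasing order. This path uses each edge with probability $2^{-d}$. Hence the average distance is at most $T/2$, and some node $o$ does at least as well as the average.
\end{proof}

Write $h(v)=\dist(o,v)$ and $x_+=\max\{x,0\}$, and define
\[
U(t)=\{v:h(v)>t\},\qquad\Phi(t)=\sum_v(h(v)-t)_+ .
\]
The next lemma limits the traffic that reaches nodes far from $o$.

\begin{lemma}\label{lem:visit}
For $t>0$, the players whose paths visit $U(t)$ have total cost at most $3dK\,\Phi(t/8)$.
\end{lemma}
\begin{proof}
Let $I$ be the set of these players. We claim that each $i\in I$ has an endpoint in $U(t/4)$ or uses a light edge incident to $U(t/4)$.

Suppose not. From a node of $\pi_i$ in $U(t)$, follow $\pi_i$ in both directions until it first leaves $U(t/4)$. This gives two edge-disjoint subpaths without light edges, each of length more than $3t/4$. By (i), $pc_i>t/2\ge h(u_i)+h(v_i)$, which contradicts (iii).

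By the claim and (ii), $|I|\le(dC^*+dM)\,|U(t/4)|$. Since $|U(t/4)|\le8\Phi(t/8)/t$, we get $|I|\le8dK\,\Phi(t/8)/t$. Also, by (iii),
\[
pc_i\le t/4+(h(u_i)-t/8)_++(h(v_i)-t/8)_+ .
\]
Summed over $I$, the first term gives at most $2dK\,\Phi(t/8)$. By (ii), the other two give at most $dC^*\Phi(t/8)$.
\end{proof}

\begin{lemma}\label{lem:grow}
If $\lambda\ge(11d)^2$ and $t\ge(\lambda^3K)^M$, then $\Phi(t/8)\ge\sqrt\lambda\,\Phi(t)$.
\end{lemma}
\begin{proof}
We have $t\ge T$, so $|U(t)|\le2^{d-1}$ by Lemma~\ref{lem:center}. Let $F$ be the set of edges incident to $U(t)$. Applying Fact~\ref{fact:iso} to $U(s)$ for every $s\ge t$, we obtain
\begin{align*}
\Phi(t)&=\int_t^\infty|U(s)|\,ds\\
&\le\sum_{\{u,v\}\in F}|h(u)-h(v)|\le\sum_{e\in F}\ell_e .
\end{align*}

An edge with $C_e<\lambda K$ has $\ell_e\le(2\lambda K)^M\le t/\lambda$. Such edges contribute at most $d\,|U(t)|\,t/\lambda\le2d\,\Phi(t/8)/\lambda$ to the last sum.

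Any other edge has $\ell_e\le3C_e^{M+1}/(\lambda K)$ by (i). Every user of an edge of $F$ visits $U(t)$, so Lemma~\ref{lem:visit} gives $\sum_{e\in F}C_e^{M+1}\le3dK\,\Phi(t/8)$. These edges therefore contribute at most $9d\,\Phi(t/8)/\lambda$.

In total, $\Phi(t)\le11d\,\Phi(t/8)/\lambda\le\Phi(t/8)/\sqrt\lambda$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Every polynomial game of degree $M$ on $Q_d$ has
\[
PoA\le4(M+1)\max\left\{(11d)^8,\ 2^{10\sqrt{d/M}}\right\}.
\]
\end{theorem}
\begin{proof}
Define $\lambda>0$ by $C=4\lambda^4K$. As $K\le(M+1)C^*$, we may assume that $\lambda\ge(11d)^2$.

Let $t_0=(\lambda^4K)^M\le C^M/4$. By (iii), some endpoint $v$ of a most congested edge has $h(v)\ge C^M/2$. Hence $\Phi(t_0)\ge t_0\ge T$.

Lemma~\ref{lem:grow} applies at $t=t_0/8^j$ for every integer $0\le j\le(M/3)\log\lambda$. With Lemma~\ref{lem:center} we get
\[
2^{d-1}T\ge\Phi(0)\ge2^{(M/6)\log^2\lambda}\,T .
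\]
So $\log\lambda\le\sqrt{6d/M}$, and $\lambda^4\le2^{10\sqrt{d/M}}$.
\end{proof}

\subsection{Price of Anarchy for Degree $d$}

For $M=d$ a sharper bound follows routinely from \eqref{eq:sum}. We include it to show that Theorem~\ref{thm:any} is tight.

\begin{lemma}\label{lem:degd}
Every polynomial game of degree $M=d$ on $Q_d$ has $PoA=O(d/\log d)$.
\end{lemma}
\begin{proof}
Let $\tau=2C^*d/\ln d$. If $C_e\ge\tau$, then $\ell_e\le\exp(d/\tau)\,C_e^d\le\sqrt d\,C_e^d$, and so $C^*\ell_e\le C_e^{d+1}/2$. By \eqref{eq:sum},
\[
C^{d+1}\le\sum_eC_e^{d+1}\le2|R|\,C^*(\tau+1)^d .
\]
Since $C^*\le\tau$ and $2|R|\le4^{d+1}$, we get $C\le4(\tau+1)$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{Sawtooth Weights}

We need edge weights that decay with the level and make all valleys shortest paths. A decreasing function of the level alone cannot work, because the two bottom edges of a valley could be replaced by the opposite sides of their square.

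We therefore let the weights in group $g$ \emph{increase} with $\sigma_g$ most of the time. Each class repays this increase in a short, steep drop, and the classes of a group take turns in doing so. A class that is dropping, or about to drop, is bad. It can still be paired with the next group, because $\sigma_g$ does not count the elements of that group.

Let $\psi$ be the function on $\mathbb Z$ of period $24k$ given by
\[
\psi(n)=\begin{cases}-69n,&0\le n\le k,\\ 3n-72k,&k\le n\le24k.\end{cases}
\]
Thus $-69k\le\psi\le0$. Let $\eps=1/(1000k)$. An up-edge $e$ of $y$ in class $(g,p)$ gets the weight
\begin{equation}\label{eq:w}
w_e=\exp\Bigl(\eps\bigl(J-|y|+\psi(\sigma_g(y)+2kp)\bigr)\Bigr).
\end{equation}
If the class is good at $y$, then the next $k$ increments of $\psi$, starting from $\sigma_g(y)+2kp$, all equal $3$.

\begin{lemma}\label{lem:geo}
Every valley has minimum weight among all paths of $Q_d$ between its endpoints.
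\end{lemma}
\begin{proof}
Let the valley run from $y\cup\alpha$ down to $y$ and then up to $y\cup\beta$. Here $\alpha$ lies in one class of a group $g$. The set $\beta$ is empty, or it lies in one class of a group $g'\in\{g+1,g+2\}$ that is good at $y$.

Put $W=\exp(\eps(J-|y|))$. The valley weighs at most $2kW$. By \eqref{eq:w}, every edge whose level is within $5k$ of $|y|$ satisfies
\begin{equation}\label{eq:local}
0.9\,W\le w_e\le1.1\,W .
\end{equation}
Let $\pi$ be a minimum-weight path from $y\cup\alpha$ to $y\cup\beta$. It has fewer than $3k$ edges, since otherwise its first $3k$ edges would weigh at least $2.7kW$. Hence \eqref{eq:local} applies to all the edges considered below.

\emph{No direction is repeated.} Suppose that $\pi$ uses direction $i$ twice. Delete two successive uses, and flip coordinate $i$ on the part between them. The result is a walk with the same endpoints, and the deletion saves at least $1.8W$.

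For each shifted edge, the level changes by one and the argument of $\psi$ changes by at most one. So $\ln w_e$ changes by at most $70\eps$. The shift therefore adds at most $3k\cdot70\eps\cdot1.1W<0.24W$, which contradicts the choice of $\pi$.

It follows that $\pi$ deletes the elements of $\alpha$ and inserts those of $\beta$ in some order, and does nothing else.

\emph{All deletions come first.} Otherwise an insertion is directly followed by a deletion. Then $\pi$ passes through $z+a$, $z+a+b$, $z+b$, where $a\in\alpha$, $b\in\beta$ and $y\subseteq z\subseteq y\cup\alpha\cup\beta$. Let $w_a$ and $w_b$ be the weights of the up-edges of $z$ in directions $a$ and $b$.

The counter $\sigma_{g'}$ counts the elements of $\alpha$ and not those of $\beta$. So $0\le\sigma_{g'}(z)-\sigma_{g'}(y)\le k-1$, and adding $a$ to $z$ raises this counter by one. Since the class of $b$ is good at $y$, the edge from $z+a$ to $z+a+b$ weighs $\exp(2\eps)\,w_b$.

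The counter $\sigma_g$ does not count $b$, because $g'\notin\{g-1,g-2\}$ in $\mathbb Z_5$. So the edge from $z+a+b$ to $z+b$ weighs $\exp(-\eps)\,w_a$. Going through $z$ instead of $z+a+b$ saves
\begin{align*}
&(\exp(2\eps)-1)\,w_b-(1-\exp(-\eps))\,w_a\\
&\qquad\ge\eps(2w_b-w_a)>0
\end{align*}
by \eqref{eq:local}, which is again a contradiction.

Thus $\pi$ descends to $y$ and then ascends. The weight \eqref{eq:w} is unchanged when directions are permuted within a class, so $\pi$ weighs the same as the valley.
\end{proof}

\subsection{Lower Bound for Partial Permutations}

\begin{theorem}\label{thm:lower}
For $1\le M\le d/\log^2d$, there is a partial permutation on $Q_d$ whose polynomial game of degree $M$ has an equilibrium with $C=2^{\Omega(\sqrt{d/M})}$, while $C^*\le4$.
\end{theorem}
\begin{proof}
Take $k=\lceil2\sqrt{d/M}\,\rceil+1$. For large $d$ we have $70k\le H/2$. Define
\[
x_e=w_e^{1/M},\qquad c_e=\max\{1,\lfloor x_e\rfloor\}.
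\]
If two edges $e,e'$ share a node or lie on a common valley, their levels differ by at most $k$, and so
\begin{equation}\label{eq:ratio}
x_e\le\exp(70k\eps)\,x_{e'}\le1.1\,x_{e'} .
\end{equation}
In particular $x_e<1.1(c_{e'}+1)\le2c_{e'}+1$, which gives condition (a) of Theorem~\ref{thm:build}. Condition (b) holds because $H\le d\le2^{\sqrt{d/M}}$ and
\[
\max_ec_e\le\exp(\eps d/M)\le2^{\sqrt{d/M}} .
\]

Consider the state given by Theorem~\ref{thm:build}. Below level $J$ we have $C_e=c_e$, and from level $J$ on we have $x_e\le1$. Hence every edge satisfies $w_e\le(C_e+1)^M$.

We check that a player with valley $\pi$ is stable. If all edges of $\pi$ have congestion $1$, its cost is the number of edges of $\pi$, and no path can cost less. Otherwise some edge of $\pi$ has $x_e\ge2$. By \eqref{eq:ratio}, all edges of $\pi$ then have $x_e\ge1$, and hence $C_e\le c_e\le x_e$. For any other strategy $\pi'$, Lemma~\ref{lem:geo} gives
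\begin{align*}
\sum_{e\in\pi\setminus\pi'}C_e^M&\le\sum_{e\in\pi\setminus\pi'}w_e\\
&\le\sum_{e\in\pi'\setminus\pi}w_e\le\sum_{e\in\pi'\setminus\pi}(C_e+1)^M .
\end{align*}
This is \eqref{eq:nash}, so the state is an equilibrium.

Finally, an edge of level $0$ has
\begin{equation}\label{eq:top}
\ln x_e\ge\frac{H-70k}{1000\,kM}=\Omega\bigl(\sqrt{d/M}\bigr)
\end{equation}
and congestion $\lfloor x_e\rfloor$. Fact~\ref{fact:benes} gives $C^*\le4$.
\end{proof}

\subsection{Lower Bound for All Equilibria}

\begin{theorem}\label{thm:pos}
For $1\le M\le d/\log^2d$, there is a polynomial game of degree $M$ on $Q_d$ whose price of stability is $2^{\Omega(\sqrt{d/M})}$.
\end{theorem}
\begin{proof}
Start from the state in the proof of Theorem~\ref{thm:lower}. Keep only the valleys on which every edge has $x_e\ge1$. Let $C'_e$ be the resulting congestions, and put $\delta_e=x_e-C'_e\ge0$. If $x_e\ge2$, then by \eqref{eq:ratio} all valleys through $e$ are kept, and $C'_e=\lfloor x_e\rfloor$. Hence $\delta_e<2$ for every edge.

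For an integer $N$, let the game $G_N$ have $N$ players between the endpoints of each kept valley, and $\lfloor N\delta_e\rfloor$ players between the endpoints of each edge $e$. Routing the former by Fact~\ref{fact:benes} and the latter directly shows that $C^*\le6N$.

In the \emph{reference state}, each player uses its own valley or edge, and the congestion of $e$ lies between $Nx_e-1$ and $Nx_e$. A single edge is a valley, so by Lemma~\ref{lem:geo} all these paths have minimum weight under $w_e=x_e^M$.

Now take any equilibrium of $G_N$, and write its congestions as $Nz_e$. Its paths weigh at least as much as the reference paths, so
\[
\sum_ex_e^Mz_e\ge\sum_ex_e^M(x_e-1/N).
\]
No player gains by moving to its reference path, so
\[
\sum_ez_e^{M+1}\le\sum_ex_e(z_e+1/N)^M .
\]

Let $N\to\infty$ with $d$ and $M$ fixed. The number of players grows linearly in $N$, so the vectors $z$ stay bounded. By the two inequalities, every limit point $z$ satisfies
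\[
\sum_e(z_e^M-x_e^M)(z_e-x_e)\le0,
\]
and therefore equals $x$. So for large $N$, every equilibrium has $C\ge N\max_ex_e/2$. The price of stability is then at least $\max_ex_e/12$, and \eqref{eq:top} completes the proof.
\end{proof}

\subsection{Lower Bound for Arbitrary Delay Functions}

\begin{theorem}\label{thm:any}
Some partial permutation on $Q_d$ has a state with $C=\Omega(d/\log d)$ that is an equilibrium for every non-negative, non-decreasing delay function $f$.
\end{theorem}
\begin{proof}
Take $k=\lceil2\log d\rceil$, and give each edge of level $j$ the target
\[
c(j)=\max\bigl\{1,\lceil(J-j)/(3k)\rceil\bigr\}.
\]
The targets of adjacent edges differ by at most one, and $H\,c(0)\le H^2\le2^{k-1}$. So Theorem~\ref{thm:build} applies, and it gives a state with $C=c(0)=\Omega(d/\log d)$.

Consider a player whose valley $\pi$ has $n\le2k$ edges and a bottom of level $j$. Each edge of $\pi$ has congestion at most $c(j)$. Any other strategy $\pi'$ has at least $n$ edges, and its first $n$ edges have level less than $j+3k$.

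Each of these $n$ edges satisfies $C_e+1\ge c(j)$. If its level is below $J$, this holds because the target falls by at most one over $3k$ levels. Otherwise $J-j<3k$, and $c(j)=1$.

At least $n-|\pi\cap\pi'|=|\pi\setminus\pi'|$ of these edges lie outside $\pi$. So the right side of \eqref{eq:nash} is at least $|\pi\setminus\pi'|\cdot f(c(j))$, and the left side is at most this amount.
\end{proof}

\begin{corollary}\label{cor:main}
For $1\le M\le d$, the worst price of anarchy of polynomial games of degree $M$ on $Q_d$ is $2^{\Theta(\sqrt{d/M}+\log d)}$. The best worst-case price of anarchy that any delay function achieves on $Q_d$ is $\Theta(d/\log d)$. Both statements remain true when only partial permutations are allowed.
\end{corollary}
\begin{proof}
In the first statement, the upper bound is Theorem~\ref{thm:upper}. The lower bound is Theorem~\ref{thm:lower} when $\sqrt{d/M}\ge\log d$, and otherwise it is Theorem~\ref{thm:any} with Fact~\ref{fact:benes}. The second statement follows from Theorem~\ref{thm:any}, Fact~\ref{fact:benes} and Lemma~\ref{lem:degd}.
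\end{proof}

\section{Conclusions}

On the hypercube, polynomial bottleneck games of constant degree have worst price of anarchy $2^{\Theta(\sqrt{\log|R|})}$. Symmetry, short paths and a free choice of routes thus remove the polynomial loss of \cite{KBV10}, but they leave a loss larger than any poly-logarithm, even for partial permutations.

We have not optimized the constants, and the lower bounds take effect only for very large $d$. The sharp constant in the exponent is open, as is the question whether Theorem~\ref{thm:pos} holds for partial permutations. Our construction needs many more up-edges than down-edges at each node, so it leaves open the case of meshes of fixed dimension.

\end{document}
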